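# Sharp No-Free-Lunch Thresholds for Hierarchical Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data must be withheld to defeat hierarchical domain generalization. Yang, Li, Ben-David, and Srebro proved that, for any infinite class, some domain hierarchy makes identification slower than any prescribed rate. We show that this remains true when the training sets contain, asymptotically, a quarter of all inputs up to their maximal length, and that the constant $1/4$ is optimal. The exact threshold for delaying $k$ targets is $2^{-k-1}$. We also find the exact threshold for limiting a randomized learner's success probability to $1/m$; it has order $\varphi^{-2m}$, where $\varphi$ is the golden ratio. When no coverage is required, a single hierarchy delays almost every target for every learner.

## 1 Introduction

Gold (1967) showed that a rule from a countable class can be recovered from its labeled examples, in whatever order they arrive. His theorem does not say when recovery happens. That question is central to the study of reasoning models, which are trained on a bounded region of inputs and expected to be correct far outside it.

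Yang, Li, Ben-David, and Srebro (2026) model this situation by a domain hierarchy, an increasing sequence of finite training sets that exhausts the instance space. Their main result is a no-free-lunch theorem. Given three or more hypotheses and any level $M$, some hierarchy leaves every learner with an unidentified target at level $M$. For an infinite class stratified by complexity, some hierarchy makes the level needed for complexity $s$ exceed any prescribed $B(s)$, for all large $s$.

These statements leave room for two objections. First, they control the size of the training sets but not their location. A billion strings may be a negligible part of the strings of the same lengths, so the failure might be an artifact of sparse data. Second, they produce just one bad target in each slice of the class, so most targets might still be easy.

We therefore ask: how much of the instance space can the learner see, and on how many targets can it fail, while identification remains arbitrarily slow?

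Define the *coverage* of a set of strings as the fraction it contains of all strings no longer than its longest member. We prove that the stratified no-free-lunch theorem holds for every infinite class at coverage $1/4$, and that it is false at any larger coverage. More generally, $k$ targets per slice can be delayed at coverage $2^{-k-1}$, and this is optimal for every $k$ (Theorem 3). If coverage is unrestricted, the number of targets that escape the delay can be made to grow as slowly as desired, although it can never be bounded (Theorem 4). Both improvements have sharp versions for finite classes (Theorem 2).

Two nearby questions have different thresholds. A hierarchy-free rate, valid at all large complexities, requires coverage above $1/2$, and we determine the required coverage for each class (Theorem 8). Against randomized learners the adversary has two competing strategies, whose balance produces the golden ratio (Theorem 7).

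**Organization.** Section 2 defines coverage and two measures of failure. Section 3 states the main results and compares them with earlier work. Section 4 applies them to length generalization. Section 5 treats randomized learners, hierarchy-free rates, and subpopulations. Complete proofs are in the appendices.

## 2 Hierarchies and Coverage

### 2.1 Setup

We use the model of Yang et al. (2026). Let $\mathbb N=\{1,2,\ldots\}$, let $\Omega$ be countably infinite, and let $\mathcal H\subseteq\{0,1\}^\Omega$. A *hierarchy* $\bar X$ is a chain $\emptyset=X_0\subsetneq X_1\subsetneq\cdots$ of finite sets with union $\Omega$. A *learner* $A$ maps finite labeled sets to elements of $\{0,1\}^\Omega$. Its domain complexity on a target $f$ is

$$N_A^{\bar X}(f):=\min\{i\in\mathbb N: A(f|_{X_n})=f\text{ for all }n\ge i\},$$

where $\min\emptyset=\infty$. All our lower bounds allow the learner to know the class and the hierarchy.

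A *stratified class* $(\mathcal H,c)$ is a countably infinite class with a scale $c:\mathcal H\to\mathbb N$ whose slices $\mathcal H_{\le s}:=\{f\in\mathcal H:c(f)\le s\}$ are finite. We write $N^{\bar X}(s)$ for the first level that separates all members of $\mathcal H_{\le s}$. A *deadline* is a nondecreasing unbounded function $B:\mathbb N\to\mathbb N$.

To measure how much a training set leaves out, fix a *reference hierarchy* $\bar R=(R_r)_{r\ge0}$. The main example is length, where $R_r=\Sigma^{\le r}$ is the set of nonempty strings of length at most $r$. Our theorems hold for every choice of $\bar R$. Let $\mu_r$ be the uniform distribution on $R_r$.

**Definition 1 (Coverage).** For a finite nonempty $X\subseteq\Omega$, let $r(X)$ be the least $r$ with $X\subseteq R_r$. Define

$$\operatorname{cov}(X):=\frac{|X|}{|R_{r(X)}|},\qquad \operatorname{cov}(\bar X):=\liminf_{n\to\infty}\operatorname{cov}(X_n).$$

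Thus a lower bound on $\operatorname{cov}(\bar X)$ constrains every sufficiently late training set.

### 2.2 Levels of Failure

A finite set $X$ divides a finite class $\mathcal F$ into *cells*: two hypotheses share a cell when they agree on $X$.

**Definition 2 (Deficiency and width).** The *deficiency* $D(\mathcal F,X)$ is $|\mathcal F|$ minus the number of cells. The *width* $W(\mathcal F,X)$ is the size of the largest cell.

Both quantities are nondecreasing in $\mathcal F$ and nonincreasing in $X$. They describe exactly what the best learner can achieve.

**Proposition 1 (Optimal failure at a fixed level).** *For every finite nonempty $\mathcal F$, hierarchy $\bar X$, and level $n\ge1$,*

$$\min_A\big|\{f\in\mathcal F:N_A^{\bar X}(f)>n\}\big|=D(\mathcal F,X_n).$$

*When $A$ ranges over randomized learners,*

$$\max_A\min_{f\in\mathcal F}\Pr[A(f|_{X_n})=f]=\frac1{W(\mathcal F,X_n)}.$$

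The condition $N^{\bar X}(s)>n$ is the weakest form of failure on either scale. It says that $\mathcal H_{\le s}$ has deficiency at least $1$ on $X_n$, or equivalently width at least $2$.

## 3 No Free Lunch with Dense Training Sets

**Class-Level Bounds.** We begin with a finite class and a single level. For $m\ge3$, put

$$\pi_m:=\frac{\lceil m/2\rceil-1}{2\lceil m/2\rceil-1}.$$

This is the constant in the bound of Plotkin (1960). It is at least $1/3$ and tends to $1/2$.

**Theorem 2 (Class-level no free lunch with coverage).** *Let $|\mathcal H|=m\ge3$ and $M\in\mathbb N$.*

1. *There is a hierarchy with $\operatorname{cov}(X_n)\ge\pi_m$ for all $n\ge1$ on which every learner has a target $f$ with $N_A^{\bar X}(f)>M$.*
2. *There is a hierarchy with $\operatorname{cov}(X_n)\ge1/(2^{m-1}-1)$ for all $n\ge1$ on which every learner has $N_A^{\bar X}(f)>M$ for all but at most two targets.*

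*For each $m$, both statements become false if the constant is increased.*

Part 1, applied to any three members of a class, gives Theorem 12 of Yang et al. (2026) with coverage $1/3$ at every level. Their point-by-point form follows by splitting increments into singletons, which can only shrink the $M$-th training set.

**Complexity-Stratified Bounds.** In an infinite class, one hierarchy must delay every large slice. Each hidden pair is eventually separated, so the adversary has to keep replacing it. Our main theorem determines the cost of doing so.

**Theorem 3 (Sharp no free lunch).** *Let $k\ge1$. For every stratified class $(\mathcal H,c)$ and every deadline $B$, there are a hierarchy $\bar X$ and an $s_0$ such that*

$$\operatorname{cov}(\bar X)\ge2^{-k-1}$$

*and, for every $s\ge s_0$ and every learner $A$,*

$$\big|\{f\in\mathcal H_{\le s}:N_A^{\bar X}(f)>B(s)\}\big|\ge k.\tag{1}$$

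*Conversely, there are a stratified class and a deadline such that, for every $k$, any hierarchy satisfying (1) for all large $s$ and all learners has coverage at most $2^{-k-1}$.*

For $k=1$, condition (1) says that $N^{\bar X}(s)>B(s)$. Hence Corollary 13 of Yang et al. holds at coverage $1/4$ and at no larger coverage.

*Proof sketch.* We extract a pointwise convergent sequence from $\mathcal H$ whose agreements with its limit behave like conditionally independent coin tosses. Any $k+1$ late disjoint pairs then agree simultaneously on a fraction at least $2^{-k-1}-o(1)$ of the inputs. We hide $k+1$ pairs until the deadline of the newest has passed. We then release the oldest and add a pair that agrees on everything revealed so far.

For the converse, take hypotheses that behave like independent fair bits. Infinitely often, a hypothesis just outside the current slice must already be hidden at that slice's deadline. The training set then obeys $k+1$ independent equality constraints. ∎

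**Almost Every Target.** Theorem 3 shows that positive coverage cannot, in general, support an unbounded number of delayed targets per slice. Without the coverage requirement, nearly the whole slice can be delayed.

**Theorem 4 (No free lunch for almost every target).** *Let $(\mathcal H,c)$ be a stratified class, let $B$ be a deadline, and let $\omega:\mathbb N\to\{2,3,\ldots\}$ tend to infinity. There is a hierarchy, adding one point per level, such that for every $s$ and every learner $A$,*

$$\big|\{f\in\mathcal H_{\le s}:N_A^{\bar X}(f)\le B(s)\}\big|\le\omega(s).$$

*If $\omega$ is instead bounded, no hierarchy has this property.*

*Proof sketch.* Most revealed points are chosen so that each hypothesis in the relevant slice is constant on them. Together, these points carry one bit. The points needed for exhaustion are inserted very rarely. ∎

**Comparison with Earlier Work.** Passing from one hidden pair to the next is the idea behind the stratified result of Yang et al. We add control of the density throughout the construction, and we prove that the overlap between successive pairs is unavoidable.

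Hiding hypotheses from a single training set is a problem of erasure decoding. For large classes, the classical thresholds are $1/2$ for a pair and $2^{1-m}$ for $m$ hypotheses (Plotkin, 1960; Guruswami, 2003). Theorem 2(1) is a direct application of Plotkin's count. The thresholds in Theorems 3 and 7 are smaller because the training sets must be nested and exhaustive. Our subsequence lemma is an elementary case of the subsequence principle (Rényi and Révész, 1963; Aldous, 1977), and Theorem 4 uses the diagonal construction of cohesive sets (see Rogers, 1967).

Mehrotra, Saberi, Velegkas, and Yi (2026) characterize when identification admits order-independent bounds, including variants with lists and negative examples. There the presentation is not subject to a density constraint. Kleinberg and Wei (2025) do constrain density, for partial enumerations of positive examples, and obtain density guarantees for generation in the limit. Here every label eventually appears, and the question is how long identification takes.

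## 4 Length Generalization as a Case Study

Let $\Sigma=\{0,1\}$ and $\Omega=\Sigma^+$, with length as the reference hierarchy.

**Existing Results.** Chen, Ma, and Li (2025) show that the strings of length at most $2q-2$ suffice to learn a $q$-state automaton. Henry, Rizvi-Martel, and Hahn (2026) bound the length at which two inequivalent fixed-precision Transformers must first differ. These exact guarantees use all strings up to the stated length. We ask what survives when some are withheld.

**Position Lookup.** A simple retrieval task is already extremal. Let $h_i(x)$ be the $i$-th symbol of $x$, with $h_i(x)=0$ if $|x|<i$, and set $c(h_i)=i$.

**Proposition 5 (Three regimes).** *For this class, consider the hierarchies of coverage at least $\rho$.*

1. *If $\rho\le1/4$, then for every deadline $B$ one of them has $N^{\bar X}(s)>B(s)$ for all large $s$.*
2. *If $1/4<\rho\le1/2$, each of them has $N^{\bar X}(s)\le s2^{s+1}$ infinitely often. However, for every deadline $B$ one of them has $N^{\bar X}(s)>B(s)$ infinitely often.*
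3. *If $\rho>1/2$, each of them has $N^{\bar X}(s)\le s2^{s+1}$ for all large $s$.*

**Classes of Small Capacity.** Position lookup tolerates missing data because its hypotheses are far apart. Finite VC dimension has the opposite effect.

**Proposition 6 (Failure at full coverage).** *If $\mathcal H$ has an infinite subclass of finite VC dimension, the hierarchy in Theorem 3 can be chosen with coverage $1$. This holds for every $k$ and every reference hierarchy.*

The regular languages are an example, since they include all singletons. Thus withholding a vanishing fraction of the strings can turn the linear bound for automata into an arbitrarily slow one.

## 5 Extended Discussions

### 5.1 Randomized Learners

A learner facing a hidden pair can still guess correctly half the time. To reduce its success probability to $1/m$, the adversary needs a cell of size $m$. Such a cell also defeats lists of $m-1$ guesses, the output model of Charikar, Pabbaraju, and Tewari (2025). For $m\ge2$, define

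$$\tau_m:=\min_{0\le p\le1}\max\Big\{p^{m+1},\ \big(p^m+(1-p)^m\big)^2\Big\}.$$

**Theorem 7 (Sharp no free lunch for randomized learners).** *For every stratified class and deadline $B$, there is a hierarchy of coverage at least $\tau_m$ such that, for all large $s$, every randomized learner $A$ satisfies*

$$\min_{f\in\mathcal H_{\le s}}\Pr\big[A(f|_{X_{B(s)}})=f\big]\le\frac1m.$$

*The statement is false for any constant larger than $\tau_m$. Moreover, $\tau_2=1/4$, $\tau_3=1/16$, and*

$$\varphi^{-2m-2}\le\tau_m\le4\varphi^{-2m},\qquad\varphi=\frac{1+\sqrt5}2.$$

*Proof sketch.* Let $p$ be the limiting frequency with which the extracted hypotheses agree with their pointwise limit. The adversary may replace a whole group of $m$ hypotheses at once, which requires hiding two groups. Alternatively, it may replace one hypothesis at a time, keeping $m+1$ of them equal to the limit. These strategies give the two terms. For a class of independent biased bits, every successful hierarchy pays one of these two costs infinitely often. ∎

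### 5.2 Hierarchy-Free Rates

A rate that holds for all large $s$ is ruled out by infinitely many delayed slices. For this question we can find the threshold of each individual class. Write $\operatorname{Eq}(f,g)$ for the agreement set of $f$ and $g$, let $\bar d(E):=\limsup_r\mu_r(E)$, and define

$$\alpha(\mathcal H):=\inf_{S\subseteq\Omega\text{ finite}}\ \sup\big\{\bar d(\operatorname{Eq}(f,g)):f\ne g\in\mathcal H,\ f|_S=g|_S\big\}.$$

**Theorem 8 (Characterization of hierarchy-free rates).** *For a stratified class and $\rho\in[0,1]$, the following are equivalent:*

1. *there is a deadline $B$ such that every hierarchy of coverage at least $\rho$ has $N^{\bar X}(s)\le B(s)$ for all large $s$;*
2. *$\rho>\alpha(\mathcal H)$.*

*Every stratified class has $\alpha(\mathcal H)\ge1/2$, and equality is attained.*

### 5.3 Subpopulations

A training set of high coverage might still omit an entire subpopulation. The lower bound does not depend on such omissions.

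**Proposition 9 (Simultaneous coverage).** *Let $\mathcal G$ be a countable family of subsets of $\Omega$. The hierarchy in Theorem 3 can be chosen, together with reference levels $r_1<r_2<\cdots$, so that $X_n\subseteq R_{r_n}$ and, for every $G\in\mathcal G$,*

$$\mu_{r_n}(X_n\cap G)\ge2^{-k-1}\mu_{r_n}(G)-o(1).$$

For example, identification can be arbitrarily slow while training asymptotically covers a quarter of every decidable set of positive density.

## 6 Conclusion

We strengthened the no-free-lunch theorem for domain generalization in both the amount of data revealed and the number of targets delayed, with matching converses. Every stratified class can be delayed at all large complexities with coverage $1/4$, and at infinitely many complexities with coverage $1/2$. Above these thresholds, the answer depends on the class.

## A Auxiliary Definitions and Lemmas

For a set $C$ of hypotheses, $\operatorname{Eq}(C)$ is the set of points at which all its members agree. Fix an enumeration $y_1,y_2,\ldots$ of $\Omega$ in which each $R_r$ is an initial segment. We use three immediate facts throughout:

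- If $\emptyset\ne X\subseteq R_r$, then $\operatorname{cov}(X)\ge\mu_r(X)$.
- If $X\subseteq E$ is finite and nonempty, then $\operatorname{cov}(X)\le\mu_{r(X)}(E)$.
- In every hierarchy, $|R_{r(X_n)}|\ge|X_n|\ge n$.

**Proof of Proposition 1.** All targets in a cell give the learner the same input. A deterministic learner is therefore correct on at most one target per cell. Conversely, order $\mathcal F$ and output the first consistent hypothesis. The first member of a cell at level $n$ remains first in its cell at every later level. This proves the first identity.

For a randomized learner, the success probabilities within a cell sum to at most $1$. Choosing a uniformly random member of the observed cell attains the second identity. ∎

In the next two lemmas, $G_1=\Omega,G_2,G_3,\ldots$ is any fixed sequence of subsets of $\Omega$. Only Proposition 9 needs sets other than $\Omega$. For an infinite $I\subseteq\mathbb N$, write $d(E):=\lim_{r\in I}\mu_r(E)$ when the limit exists.

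**Lemma 10 (Regular subsequence).** *For every infinite class $\mathcal H$ there are distinct $f_1,f_2,\ldots\in\mathcal H$ converging pointwise to some $g\in\{0,1\}^\Omega$, an infinite $I\subseteq\mathbb N$, and random variables $P\in[0,1]$ and $\Gamma_l\in\{0,1\}$ with the following properties. Put $u_i(x):=\mathbf 1[f_i(x)=g(x)]$.*

*(a) The density $d$ exists on all finite Boolean combinations of the sets $\{u_i=1\}$ and $G_l$, and $d(G_l)=\mathbb E\Gamma_l$.*

*(b) For each $l$, $t$, and $S\subseteq\{0,1\}^t$,*

$$d\big(G_l\cap\{(u_{i_1},\ldots,u_{i_t})\in S\}\big)\longrightarrow\mathbb E\Big[\Gamma_l\sum_{b\in S}P^{|b|}(1-P)^{t-|b|}\Big]$$

*as $i_1\to\infty$, uniformly over $i_1<\cdots<i_t$. Here $|b|$ is the number of ones in $b$.*

**Proof.** The space $\{0,1\}^\Omega$ is compact and metrizable, so some sequence of distinct hypotheses converges pointwise to a function $g$.

For $x\sim\mu_r$, consider the law of $((u_i(x))_i,(\mathbf 1_{G_l}(x))_l)$ on the compact metrizable space $\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$. Along some infinite $I$, these laws converge weakly to the law of a random element $((U_i)_i,(\Gamma_l)_l)$. Events depending on finitely many coordinates are both open and closed, so their probabilities converge. This gives (a).

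The $U_i$ are bounded in $L^2$. Pass to a subsequence converging weakly to some $P$, which lies in $[0,1]$ almost surely. Now thin and relabel the sequence recursively so that

$$\big|\mathbb E[(U_i-P)Z]\big|\le2^{-i}$$

for every $Z=\Gamma_lP^a\prod_{j\in J}U_j$ with $l\le i$, $0\le a\le i$, and $J\subseteq\{1,\ldots,i-1\}$. This is possible because step $i$ involves finitely many $Z$, all already determined. Thin the $f_i$ in the same way.

Suppose $\max\{l,t\}\le i_1<\cdots<i_t$. Replacing $U_{i_t},\ldots,U_{i_1}$ by $P$, one at a time in this order, gives

$$\big|\mathbb E[\Gamma_lU_{i_1}\cdots U_{i_t}]-\mathbb E[\Gamma_lP^t]\big|\le\sum_{a=1}^t2^{-i_a}\le2^{1-i_1}.$$

Write the indicator of $S$ as a multilinear polynomial and apply this estimate to each nonconstant monomial. The value of that polynomial at $(P,\ldots,P)$ is the sum in (b). ∎

**Lemma 11 (Replacement).** *Let $k\ge1$, let $B$ be a deadline, and let $\sigma:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. Let $E_1,E_2,\ldots\subseteq\Omega$ be such that each point belongs to all but finitely many $E_i$. Suppose that, along an infinite set $I$, the following densities exist and satisfy*

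$$d(G_l\cap E_{i_1}\cap\cdots\cap E_{i_{k+1}})\longrightarrow\rho_l$$

*for each $l$ as $i_1\to\infty$, uniformly over $i_1<\cdots<i_{k+1}$, with $\rho_1>0$. Then there are a hierarchy $\bar X$ and levels $r_1<r_2<\cdots$ in $I$ such that:*

*(a) $X_n\subseteq R_{r_n}$ and $\mu_{r_n}(X_n\cap G_l)\to\rho_l$ for each $l$. In particular, $\operatorname{cov}(\bar X)\ge\rho_1$.*

*(b) For every large $s$, there are $k$ distinct indices $i$ with $\sigma(i)\le s$ and $X_{B(s)}\subseteq E_i$.*

**Proof.** *Step 1: construct the levels.* We choose indices $i_1<i_2<\cdots$ and write

$$F_j:=E_{i_j}\cap\cdots\cap E_{i_{j+k}}.$$

Take $i_1$ so large that every intersection of $k+1$ sets with distinct indices at least $i_1$ has positive density. Every $F_j$ will then be infinite. Choose $i_2<\cdots<i_{k+1}$ above $i_1$ arbitrarily, and put $n_0=r_0=0$.

At the start of phase $j$, the indices through $i_{j+k}$ and the levels through $n_{j-1}$ are defined, and $X_{n_{j-1}}\subseteq F_j$. Set

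$$n_j:=\max\{n_{j-1}+1,\ B(\sigma(i_{j+k}))\}.$$

For $n=n_{j-1}+1,\ldots,n_j$, define $X_n:=F_j\cap R_{r_n}$. Here $r_n\in I$ exceeds $r_{n-1}$ and is large enough that $X_n\supsetneq X_{n-1}$ and

$$|\mu_{r_n}(F_j\cap G_l)-d(F_j\cap G_l)|\le1/n\qquad\text{for all }l\le n.\tag{2}$$

Since $X_{n_j}$ is finite, we can choose $i_{j+k+1}>i_{j+k}$ with $X_{n_j}\subseteq E_{i_{j+k+1}}$. Then $X_{n_j}\subseteq F_{j+1}$, as the next phase requires.

*Step 2: verify exhaustion and coverage.* Each point belongs to all but finitely many $F_j$ and all but finitely many $R_{r_n}$. Hence $\bar X$ is a hierarchy. Since $i_j\to\infty$, we have $d(F_j\cap G_l)\to\rho_l$, and (2) gives (a).

*Step 3: verify the deadlines.* Given $s\ge\sigma(i_k)$, choose $j\ge1$ with $\sigma(i_{j+k-1})\le s<\sigma(i_{j+k})$. Then $B(s)\le n_j$, so $X_{B(s)}\subseteq F_j$. The indices $i_j,\ldots,i_{j+k-1}$ satisfy (b). ∎

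For the converses, let $\beta_p$ denote the law of independent bits that each equal $0$ with probability $p$.

**Lemma 12 (Independent classes).** *For $0<p<1$, there are distinct hypotheses $h_1,h_2,\ldots$ and a deadline $B$ such that:*

*(a) $h_i\to0$ pointwise.*

*(b) Let $S\subseteq\{0,1\}^{s+1}$, and let $X$ be finite with $|X|\ge B(s)$. If $(h_1(x),\ldots,h_{s+1}(x))\in S$ for all $x\in X$, then $\operatorname{cov}(X)\le\beta_p(S)+1/s$.*

We write $\mathcal H^p$ for this class, with scale $c(h_i)=i$.

**Proof.** Set $h_i(y_t)=0$ for $t\le i$, which gives (a). Choose all other values independently, each equal to $0$ with probability $p$.

There are countably many finite binary patterns. By the strong law of large numbers, almost surely every pattern of every vector $(h_1,\ldots,h_{s+1})$ occurs along $y_1,y_2,\ldots$ with its $\beta_p$-frequency. Fix such an outcome. The hypotheses are distinct, since each pair disagrees with frequency $2p(1-p)>0$.

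Choose an increasing $B$ such that, whenever $|R_r|\ge B(s)$, the law of $(h_1,\ldots,h_{s+1})$ under $\mu_r$ is within total variation distance $1/s$ of $\beta_p$. Taking $r=r(X)$ gives (b). ∎

## B Proofs for the No-Free-Lunch Results

### B.1 Class-Level Bounds

**Proof of Theorem 2.** For part 1, let $\mathcal E$ be the list of the $\binom m2$ pairwise agreement sets. At most $\lfloor m^2/4\rfloor$ pairs disagree at any point. So every point lies in a fraction at least

$$1-\frac{\lfloor m^2/4\rfloor}{\binom m2}=\pi_m$$

of the listed sets.

For part 2, let $\mathcal E$ list the sets $\operatorname{Eq}(C)\cap\operatorname{Eq}(C')$, one for each of the $2^{m-1}-1$ partitions of $\mathcal H$ into two nonempty parts $C,C'$. Every point lies in at least one of them.

In either case, let $\rho$ be the claimed constant. By averaging, for each $r$ some $E\in\mathcal E$ has $\mu_r(E)\ge\rho$. One set $E$ works for infinitely many $r$, and is therefore infinite. Among these levels choose $r_1<\cdots<r_M$ so that the sets $E\cap R_{r_n}$ strictly increase. Put

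$$X_n:=E\cap R_{r_n}\quad(1\le n\le M),\qquad X_{M+t}:=R_{r_M+t}\quad(t\ge1).$$

Every level has coverage at least $\rho$. The deficiency of $\mathcal H$ on $X_M$ is at least $1$ in part 1 and at least $m-2$ in part 2. Proposition 1 gives both claims.

For optimality, define $m$ hypotheses by letting their label vector at $y_1,y_2,\ldots$ cycle through a set $V\subseteq\{0,1\}^m$. In part 1, take all vectors of weight $\lfloor m/2\rfloor$. By symmetry, each pair agrees on a fraction $\pi_m$ of them. In part 2, take all nonconstant vectors. Exactly two of these $2^m-2$ vectors are constant on both parts of a given partition.

In both cases the hypotheses are distinct, and $\mu_r(E)\le\rho+|V|/|R_r|$ for every $E\in\mathcal E$. By Proposition 1, the stated failure forces $X_M\subseteq E$ for some $E\in\mathcal E$. Thus $\operatorname{cov}(X_M)\le\rho+|V|/M$, and taking $M$ large excludes any constant above $\rho$. ∎

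### B.2 Complexity-Stratified Bounds

**Proof of Theorem 3.** By Proposition 1, condition (1) holds for all learners exactly when $D(\mathcal H_{\le s},X_{B(s)})\ge k$.

*Step 1: attain the threshold.* Apply Lemma 10, and put

$$E_i:=\operatorname{Eq}(f_{2i-1},f_{2i})=\{u_{2i-1}=u_{2i}\},\qquad\sigma(i):=\max_{a\le2i}c(f_a).$$

By pointwise convergence, every point lies in all but finitely many $E_i$. The function $\sigma$ is unbounded because the slices are finite. Lemma 10(b) verifies the remaining hypothesis of Lemma 11, with

$$\rho_l=\mathbb E\Big[\Gamma_l\big(P^2+(1-P)^2\big)^{k+1}\Big]\ge2^{-k-1}d(G_l).\tag{3}$$

The resulting hierarchy has coverage at least $2^{-k-1}$. For every large $s$, the slice $\mathcal H_{\le s}$ contains $k$ disjoint pairs, each agreeing on $X_{B(s)}$. Deleting one member of each pair leaves the number of cells unchanged, so the deficiency is at least $k$.

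*Step 2: find an additional hidden hypothesis.* For the converse, take $\mathcal H=\mathcal H^{1/2}$ and its deadline from Lemma 12. Suppose $D(\mathcal H_{\le s},X_{B(s)})\ge k$ for all $s\ge s_0$. For these $s$, define

$$L(s):=\max\{n:D(\mathcal H_{\le s},X_n)\ge k\}.$$

This is finite because every finite class is eventually separated. It is nondecreasing and at least $B(s)$, so $L(s+1)>L(s)$ for infinitely many $s$.

Fix such an $s$, and let $n=L(s+1)$. Then

$$D(\mathcal H_{\le s+1},X_n)\ge k>D(\mathcal H_{\le s},X_n).$$

Adding one hypothesis raises the deficiency exactly when it joins an existing cell. Hence $h_{s+1}$ agrees with an earlier hypothesis on $X_n$, and therefore on $X_{B(s)}\subseteq X_n$. It follows that

$$D(\mathcal H_{\le s+1},X_{B(s)})=D(\mathcal H_{\le s},X_{B(s)})+1\ge k+1.$$

*Step 3: bound the coverage.* Let $S\subseteq\{0,1\}^{s+1}$ consist of the vectors that are constant on each cell of $\mathcal H_{\le s+1}$ on $X_{B(s)}$. There are at most $s-k$ cells, so $\beta_{1/2}(S)\le2^{-k-1}$. Every point of $X_{B(s)}$ has its label vector in $S$. Lemma 12(b) gives

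$$\operatorname{cov}(X_{B(s)})\le2^{-k-1}+1/s.$$

This holds for infinitely many $s$, so $\operatorname{cov}(\bar X)\le2^{-k-1}$. ∎

### B.3 Almost Every Target

**Proof of Theorem 4.** The vectors $(f(y_j))_{f\in\mathcal H}$ have a subsequence converging in $\{0,1\}^{\mathcal H}$. Call its limit $\lambda$. Since the slices are finite, each of the nested sets

$$Z_t:=\{x:f(x)=\lambda(f)\text{ for all }f\in\mathcal H_{\le t}\}$$

is infinite. Choose $t_1<t_2<\cdots$ so that $B(t_j)$ strictly increases and $\omega(s)\ge2^{2j+1}$ whenever $s>t_j$.

Define the point $x_n$ revealed at level $n$ by two rules. If $n=B(t_j)+1$ for some $j$ and $y_j$ is unused, take $x_n=y_j$. Otherwise, take an unused point of $Z_{t_n}$. Every $y_j$ appears, so this defines a hierarchy.

Fix $s$ and let $J:=|\{j:t_j<s\}|$. A point $y_j$ inserted into $X_{B(s)}$ by the first rule has $B(t_j)<B(s)$, so $j\le J$. A point $x_n$ chosen by the second rule with $n>J$ lies in $Z_{t_n}\subseteq Z_s$. Thus at most $2J$ points of $X_{B(s)}$ lie outside $Z_s$.

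The restriction of $f\in\mathcal H_{\le s}$ to $X_{B(s)}$ is determined by its labels at these points and the bit $\lambda(f)$. There are therefore at most $2^{2J+1}\le\omega(s)$ cells, where the case $J=0$ uses $\omega(s)\ge2$. Proposition 1 proves the first claim.

For the second, fix any hierarchy and any $m$ distinct hypotheses. For all large $s$, they lie in $\mathcal H_{\le s}$ and are separated by $X_{B(s)}$. The number of cells thus tends to infinity, and by Proposition 1 some learner identifies one target in each. ∎

## C Proofs for Length Generalization

**Proof of Proposition 5.** The lookup hypotheses are distinct and converge pointwise to $0$. Fewer than $2^{s+1}$ strings have length at most $s$. At each greater length, the first $s+1$ symbols of a uniform string are independent fair bits. The class therefore satisfies Lemma 12 with $p=1/2$ and deadline $B_0(s)=s2^{s+1}$.

Part 1 follows from Theorem 3. Steps 2 and 3 of its proof, with $k=1$, give the first claim of part 2. The second claim follows from Theorem 8, since $\rho\le1/2\le\alpha(\mathcal H)$.

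For part 3, if $N^{\bar X}(s)>B_0(s)$, then two hypotheses in the slice agree on $X_{B_0(s)}$. Lemma 12(b) gives $\operatorname{cov}(X_{B_0(s)})\le1/2+1/s$. When $\operatorname{cov}(\bar X)>1/2$, this can happen for only finitely many $s$. ∎

**Proof of Proposition 6.** Apply Lemma 10 to the infinite subclass of finite VC dimension. Suppose $\Pr[0<P<1]>0$. By Lemma 10(b), for every $t$, any $t$ sufficiently late functions $u_i$ realize all $2^t$ patterns on $\Omega$.

Take $t=2^v$ and index these functions as $u_J$, for $J\subseteq\{1,\ldots,v\}$. For each $a\le v$, choose a point $x_a$ at which $u_J(x_a)=\mathbf 1[a\in J]$ for every $J$. The $u_J$ shatter these $v$ points. The corresponding hypotheses do too, since they differ from the $u_J$ by a fixed relabeling at each point. As $v$ is arbitrary, this is a contradiction.

Hence $P\in\{0,1\}$ almost surely, and (3) gives $\rho_1=1$. ∎

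## D Proofs for the Extended Discussions

### D.1 Randomized Learners

**Proof of Theorem 7.** By Proposition 1, the required property is that $W(\mathcal H_{\le s},X_{B(s)})\ge m$ for all large $s$.

*Step 1: two constructions.* Apply Lemma 10 and let $p:=\mathbb EP$. First apply Lemma 11 with

$$k=1,\qquad E_i=\operatorname{Eq}(\{f_{m(i-1)+1},\ldots,f_{mi}\}),\qquad\sigma(i)=\max_{a\le mi}c(f_a).$$

This gives the required width. By Lemma 10(b) and Jensen's inequality, the coverage is at least

$$\mathbb E\big[(P^m+(1-P)^m)^2\big]\ge(p^m+(1-p)^m)^2.$$

If $p>0$, we may instead apply Lemma 11 with

$$k=m,\qquad E_i=\{u_i=1\},\qquad\sigma(i)=\max_{a\le i}c(f_a).$$

For all large $s$, there are then $m$ members of $\mathcal H_{\le s}$ that agree with $g$ on $X_{B(s)}$, and so share a cell. The coverage is at least $\mathbb EP^{m+1}\ge p^{m+1}$. The better construction has coverage at least $\tau_m$.

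*Step 2: follow the longest-lived groups.* For the converse, let $p$ now be a minimizer in the definition of $\tau_m$. The objective equals $1$ at both endpoints and is smaller at $1/2$, so $0<p<1$. Take $\mathcal H=\mathcal H^p$ and its deadline from Lemma 12. Suppose a hierarchy has the required width for all $s\ge s_0$, and define

$$L(s):=\max\{n:W(\mathcal H_{\le s},X_n)\ge m\}.$$

As before, $L$ is finite, nondecreasing, and at least $B$. Call $s$ a *jump* if $L(s+1)>L(s)$. There are infinitely many jumps.

For each $s\ge s_0$, choose an $m$-element set $C_s\subseteq\mathcal H_{\le s}$ whose members agree on $X_{L(s)}$. At a jump, the maximality of $L(s)$ forces $h_{s+1}\in C_{s+1}$.

*Step 3: bound the coverage.* Suppose first that $C_s\cap C_{s+1}=\emptyset$ for infinitely many $s$. We always have $X_{B(s)}\subseteq\operatorname{Eq}(C_s)\cap\operatorname{Eq}(C_{s+1})$. For these $s$, Lemma 12(b) gives

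$$\operatorname{cov}(X_{B(s)})\le(p^m+(1-p)^m)^2+1/s.$$

Otherwise, there is an $s_1\ge s_0$ such that $C_t\cap C_{t+1}\ne\emptyset$ for all $t\ge s_1$. Fix a jump $s\ge s_1$. For each $t\ge s$, the members of $C_t$ agree on $X_{B(s)}$. Consecutive groups intersect, so all members of $\bigcup_{t\ge s}C_t$ have the same restriction to $X_{B(s)}$.

This union is infinite, because it contains $h_{t+1}$ for every jump $t\ge s$. By Lemma 12(a), the common restriction is zero. In particular, the $m+1$ hypotheses in $C_s\cup\{h_{s+1}\}$ vanish on $X_{B(s)}$, and Lemma 12(b) gives

$$\operatorname{cov}(X_{B(s)})\le p^{m+1}+1/s.$$

In both cases the bound holds for infinitely many $s$, so $\operatorname{cov}(\bar X)\le\tau_m$.

*Step 4: evaluate the threshold.* The second term in the definition of $\tau_m$ has minimum $4^{1-m}$, attained at $p=1/2$. For $m\le3$, the first term at this point is no larger. This gives $\tau_2$ and $\tau_3$.

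Put $a=\varphi^{-2}$, so that $(1-a)^2=a$. For $p\ge a$, the first term is at least $a^{m+1}$. For $p\le a$, the second is at least $(1-a)^{2m}=a^m$. Hence $\tau_m\ge a^{m+1}$. At $p=a$ the two terms are $a^{m+1}$ and $(a^m+a^{m/2})^2$, and both are at most $4a^m$. ∎

### D.2 Hierarchy-Free Rates

**Proof of Theorem 8.** Write $\alpha=\alpha(\mathcal H)$. For any finite $S$, infinitely many hypotheses share a restriction to $S$. Among any $m\ge3$ of them, the averaging in the proof of Theorem 2 gives a pair with $\bar d(\operatorname{Eq}(f,g))\ge\pi_m$. Thus $\alpha\ge1/2$. Equality holds for $\mathcal H^{1/2}$, in which every pair agrees with frequency $1/2$.

Suppose $\rho>\alpha$. Choose a finite $S$ for which the supremum in the definition of $\alpha$ is some $\alpha'<\rho$. Choose an increasing $B$ such that

$$\mu_r(\operatorname{Eq}(f,g))\le\bar d(\operatorname{Eq}(f,g))+1/s$$

whenever $f,g\in\mathcal H_{\le s}$ and $|R_r|\ge B(s)$. Every hierarchy has $S\subseteq X_{B(s)}$ for all large $s$. For such $s$, the inequality $N^{\bar X}(s)>B(s)$ implies $\operatorname{cov}(X_{B(s)})\le\alpha'+1/s$. If $\operatorname{cov}(\bar X)\ge\rho$, this occurs only finitely often.

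Now suppose $\rho\le\alpha$, and let $B$ be any deadline. We build a hierarchy in phases, starting with $n_0=r_0=0$. In phase $j$, choose distinct $f_j,g_j\in\mathcal H$ whose agreement set $E_j$ satisfies

$$X_{n_{j-1}}\cup R_j\subseteq E_j,\qquad\bar d(E_j)>\alpha-\frac1{2j}\ge0.$$

The set $E_j$ is infinite. Put $s_j:=\max\{j,c(f_j),c(g_j)\}$ and $n_j:=\max\{n_{j-1}+1,B(s_j)\}$. For $n_{j-1}<n\le n_j$, set $X_n:=E_j\cap R_{r_n}$, choosing $r_n>r_{n-1}$ so that $X_n\supsetneq X_{n-1}$ and $\mu_{r_n}(E_j)>\alpha-1/(2j)$.

Since $r_{n_j}\ge j$, we have $R_j\subseteq X_{n_j}$, so the levels exhaust $\Omega$. The coverage is at least $\alpha\ge\rho$. Finally, $f_j$ and $g_j$ agree on $X_{B(s_j)}$. Thus $N^{\bar X}(s_j)>B(s_j)$ for every $j$, and $s_j\to\infty$. ∎

### D.3 Subpopulations

**Proof of Proposition 9.** In the proof of Theorem 3, let the sequence $(G_l)$ include every member of $\mathcal G$. By Lemma 11(a) and (3), $\mu_{r_n}(X_n\cap G_l)$ converges to a limit that is at least $2^{-k-1}d(G_l)$. Since $r_n\in I$, we also have $\mu_{r_n}(G_l)\to d(G_l)$. ∎

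## E Limitations and Scope

The results concern binary labels and realizable exact identification. The constructions use compactness, and we do not claim that the hierarchies are computable. The constants in Theorems 2, 3, and 7 are optimal over classes, so particular classes may fail at higher coverage, as in Proposition 6. We leave open a class-by-class formula for the threshold in Theorem 3.

Coverage is measured at each training set's own reference level, and a hierarchy may skip reference levels. This freedom is necessary. Consider $h_i(x)=\mathbf 1[|x|\ge2^i]$ on binary strings, with $c(h_i)=i$. Suppose $X_n\subseteq\Sigma^{\le n}$ and $\liminf_n\mu_n(X_n)>0$. For all large $i$, the set $X_{2^{i+1}-1}$ then contains a string with length in $[2^i,2^{i+1})$, which separates $h_i$ from all later hypotheses. For each of the finitely many remaining $i$, such a string appears by exhaustion. Hence $N^{\bar X}(s)\le2^s$ for all large $s$.
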